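# On the Fraction of Targets that One Kernel Can Perfectly Anti-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kowalczyk and Chapelle exhibited data on which kernel machines get one special labeling wrong at every test point. We ask how many of the $2^n$ labelings of $n$ points can behave in this way for one and the same kernel. The machine must misclassify every held-out point, for every test set of at most $t$ points. We treat the Parzen rule, ridge regression, and the Support Vector Machine (SVM) with hard margin or squared slacks. For every fixed $t\ge3$ ($t\ge4$ for the SVM) the largest possible fraction of such labelings is $n^{-\Theta(\log n)}$. For $n^\alpha\le t\le c\sqrt n$, with $\alpha>0$ fixed and $c$ a small constant, it is $\exp(-\Theta(t^2\log(n/t^2)))$. In between, we determine the exponent up to a factor $O(\sqrt{\log n})$. Perfect learning can be far more common: for every fixed $t$, ridge regression can learn a polynomial fraction of all labelings. The asymmetry arises because a labeling anti-learned by ridge regression or the SVM is recovered by a weighted vote, with weights read off the inverse of the regularized kernel matrix.

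## 1 Introduction

A supervised learner sees the labels of some points and is asked for the labels of the others. It *anti-learns* when its answers are systematically worse than guessing. Kowalczyk and Chapelle [12] proved that this can happen in an extreme form. On suitable class symmetric polyhedra, a wide family of kernel machines ranks every positive test point below every negative one, whichever training set is used. They also showed that a non-monotone transformation of the kernel turns this failure into perfect learning. They distinguish their results from the No-Free-Lunch theorems [16] on the grounds that those average over all targets, whereas anti-learning concerns one very special target.

In this paper we ask how special the target has to be. We fix the kernel and count the labelings for which a machine misclassifies every held-out point, for all test sets of at most $t$ points. The construction of [12] supplies one labeling and its negative. For unrestricted learners the count is the same as for perfect learning, since negating the output exchanges the two. For ridge regression and the SVM we find that the counts are very different. Throughout, the SVM has a hard margin or squared slacks.

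In Section 2 we prove that, for these two machines, every anti-learned target is recovered by a weighted vote derived from the inverse kernel matrix. In Section 3 we bound the largest fraction of anti-learned targets from both sides, for $3\le t\le c\sqrt n$ ($t\ge4$ for the SVM). The exponents agree up to a constant factor when $t$ is fixed and when $t$ is at least a fixed power of $n$. For fixed $t$ the answer is $n^{-\Theta(\log n)}$. Section 3.1 shows that for two held-out points the fraction is still polynomial, if $n$ is even and there is no bias term. Section 3.2 extends the repair of [12] beyond class symmetric data, using the whole unlabeled kernel matrix. Section 3.3 shows that there can be no conversion in the opposite direction. Section 4 discusses related work and the limits of the results.

## 2 Kernel Machines and Stable Targets

We are given $n$ points with a positive definite kernel matrix $K$, where $K_{ij}=\Phi(x_i)\cdot\Phi(x_j)$. We call any such matrix a *kernel*. A *target* is a vector $y\in\{\pm1\}^n$. A *test set* is a non-empty proper subset $U\subset[n]$, and $T=[n]\setminus U$ is the training set. The letters $c,C$ denote positive absolute constants, which may change from line to line.

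### 2.1 Performance Measures

**Machines.** The *Parzen rule* outputs $f(x_j)=\sum_{i\in T}K_{ji}y_i$. For $\lambda\ge0$, *ridge regression* outputs $f=w\cdot\Phi+b$, where $(w,b,\xi)$ minimizes

$$\|w\|^2+\lambda^{-1}\sum_{i\in T}\xi_i^2\quad\text{subject to}\quad y_if(x_i)=1-\xi_i\ \ (i\in T).$$

The *SVM* solves the same problem with "$\ge$" in the constraints. For $\lambda=0$ we require $\xi=0$, which gives interpolation and the hard margin SVM. The bias $b$ is either free or fixed at $0$. An SVM with free bias that sees only one label outputs that label. Both $\lambda$ and the treatment of the bias are part of the machine.

We also consider the $\kappa$-nearest neighbours rule in feature space, with $\kappa$ odd and ties in distance broken by a fixed order. For this rule we assume $\kappa+t\le n$ below.

**Definition 1.** *Let $1\le t\le n-1$. A machine with kernel $K$* $t$-anti-learns *$y$ if $y_jf(x_j)<0$ for every test set $U$ with $|U|\le t$ and every $j\in U$. It* $t$-learns *$y$ if all these inequalities are reversed.*

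Ridge regression and the SVM have a convenient common form. Put $Q=(K+\lambda I)^{-1}$, and let

$$P=Q\ \ \text{(no bias)},\qquad P=Q-\frac{Q\mathbf 1\mathbf 1^\top Q}{\mathbf 1^\top Q\mathbf 1}\ \ \text{(free bias)}.\tag{1}$$

Suppose that $w\cdot\Phi(x_i)+b+e_i=v_i$ is prescribed for all $i\in[n]$. Then the least value of $\|w\|^2+\lambda^{-1}\|e\|^2$ is $v^\top Pv$. If $v_j$ is left free, the optimum has $e_j=0$. So the outputs on $U$ are the coordinates $v_j$, $j\in U$, of the solution of

$$\min_{v\in\mathbb R^n}v^\top Pv\quad\text{subject to}\quad y_iv_i=1\ \text{(ridge)}\quad\text{or}\quad y_iv_i\ge1\ \text{(SVM)},\qquad i\in T.\tag{2}$$

In particular, $(Pv)_j=0$ for $j\in U$.

The solution of (2) is unique, except for the SVM with free bias and only one label in $T$, where our convention selects $v=\pm\mathbf 1$. Indeed, two solutions can only differ by a constant vector. If $T$ has both labels, their midpoint satisfies all the SVM constraints strictly and could be shrunk.

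Every positive definite $Q$ occurs up to an irrelevant scalar: take $K=aQ^{-1}-\lambda I$ with $a$ large.

**Lemma 1.** *Fix $P$ and $1\le t\le n-2$. If either of ridge regression and the SVM $(t+1)$-anti-learns $y$, then the other one $t$-anti-learns $y$.*

*Proof.* Let $|U|\le t$. Suppose first that the SVM $(t+1)$-anti-learns $y$, and let $v$ be its solution for $T$. If $y_iv_i>1$ for some $i\in T$, then $v$ also solves the problem for $T\setminus\{i\}$. It is the only solution there. Otherwise we would be in the exceptional case, $v$ would be constant, and our convention would give $y_iv_i=1$. So $x_i$ is classified correctly when $U\cup\{i\}$ is held out, a contradiction. Hence $v=y$ on $T$, and $v$ is the ridge solution.

Suppose next that ridge regression $(t+1)$-anti-learns $y$. Let $v$ and $v'$ be its solutions for $T$ and $T\setminus\{i\}$. Then

$$0\le(v-v')^\top P(v-v')=(v_i-v_i')(Pv)_i=(1-y_iv_i')\,y_i(Pv)_i .$$

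As $y_iv_i'<0$, we get $y_i(Pv)_i\ge0$ for every $i\in T$. These are the optimality conditions of the SVM. □

### 2.2 Stable Targets

**Definition 2.** *Let $A$ be a real $n\times n$ matrix with zero diagonal. A target $y$ is* $t$-stable *for $A$ if*

$$y_j\sum_{i\notin U}A_{ji}y_i>0\qquad\text{whenever } j\in U \text{ and } |U|\le t .$$

The weights in this vote do not depend on $U$. The weights used by ridge regression do, and the SVM is not even linear in the labels. Under anti-learning these complications disappear.

**Theorem 1.** *Fix a kernel and a machine. There is a matrix $A$ for which the following targets are all $t$-stable: those that are $t$-anti-learned, in the case of the Parzen rule, ridge regression or $\kappa$-nearest neighbours; and those that are $(t+1)$-anti-learned, in the case of the SVM. For ridge regression and the SVM, $A$ is the off-diagonal part of $P$. For the Parzen rule it is the off-diagonal part of $-K$.*

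*Proof.* For the Parzen rule this is the definition. For ridge regression, the equation $(Pv)_j=0$ reads

$$\sum_{i\in T}y_jP_{ji}y_i=-\sum_{i\in U}(y_jP_{ji}y_i)(y_iv_i).\tag{3}$$

Note that $P_{jj}>0$. Suppose first that $y_jP_{ji}y_i>0$ for all $i\in U$. Since $y_iv_i<0$ on $U$, the right side of (3) is positive. For a general $U$, move the indices with $y_jP_{ji}y_i\le0$ from $U$ to $T$. This can only decrease the left side, and it leads to the first case. The claim for the SVM now follows from Lemma 1.

For nearest neighbours, let $N_j$ consist of the $\kappa+t-1$ other points nearest to $x_j$. Suppose $(\kappa+1)/2$ of them had label $y_j$. Holding out $j$ and $t-1$ further points of $N_j$ would then make the rule correct at $x_j$. So at most $(\kappa-1)/2$ of them have label $y_j$. We can therefore take $A_{ji}=-1$ on $N_j$ and $A_{ji}=0$ elsewhere. □

**Example 1.** The truncated Hadamard set of [12] has $K=(n+1)I-yy^\top$. With $\lambda=0$ and no bias, $P=(I+yy^\top)/(n+1)$. The ridge outputs are $v_j=-y_j|T|/(|U|+1)$, so $y$ is $(n-1)$-anti-learned. The vote of Theorem 1 has weights proportional to $y_iy_j$, and a single training label determines all the others.

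The weights of a stable vote may be of very different sizes. The next lemma evens them out.

**Lemma 2.** *Let $2\le t\le n-1$. For every $A$ there is a matrix $B$ with zero diagonal and $|B_{ji}|\le1$ such that $y_j(By)_j>(t-1)/2$ for all $j$ and all $t$-stable $y$.*

*Proof.* Assume that a $t$-stable target exists, and put $s=t-1$. Let $I_j$ index $s$ largest off-diagonal entries of row $j$ in absolute value, and let $\theta$ be the smallest of these absolute values. Holding out $I_j\cup\{j\}$ shows that $\theta>0$. Put $B_{ji}=\frac12\operatorname{sign}A_{ji}$ on $I_j$ and $B_{ji}=A_{ji}/\theta$ elsewhere.

Suppose that $q$ of the terms $y_jA_{ji}y_i$, $i\in I_j$, are negative. Holding out $j$ and the other $s-q$ indices of $I_j$ gives $\sum_{i\notin I_j}y_jA_{ji}y_i>q\theta$. Hence $y_j(By)_j>q+(s-2q)/2=s/2$. □

## 3 The Counting Theorem

**Standing Notation.** For a given machine, let $e^{-R(n,t)}$ be the largest fraction of the $2^n$ targets that it $t$-anti-learns with a single kernel. Put $\ell=\ln n/\ln t$.

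**Theorem 2.** *There are absolute constants $c,C,n_0$ such that the following holds for $n\ge n_0$ and $t\le c\sqrt n$. Consider the Parzen rule or ridge regression with $t\ge3$, or the SVM with $t\ge4$. Any $\lambda\ge0$ and either treatment of the bias are allowed. Then*

$$c\,t^2\ell\ln\frac n{t^2}\ \le\ R(n,t)\ \le\ C\,t^2\ell\ln\frac n{t^2}\cdot\min\{\ln t,\ \ell\}.\tag{4}$$

*In particular, $R(n,t)=\Theta(\ln^2n)$ for fixed $t$, and $R(n,t)=\Theta(t^2\ln(n/t^2))$ for $t\ge n^\alpha$ with fixed $\alpha>0$. The two sides of (4) always differ by a factor $O(\sqrt{\ln n})$. The left inequality also holds for $\kappa$-nearest neighbours with $t\ge3$.*

The proof uses two lemmas. The first holds for arbitrary weights, which need not be symmetric or bounded.

**Lemma 3.** *Let $3\le t\le n-1$, and let $Y\neq\emptyset$ be the set of $t$-stable targets of some matrix.*

*(i) We have $\ln(2^n/|Y|)\ge2^{-13}(t-1)^2\ln\big(2n/(t-1)^2\big)$.*

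*(ii) If $n\ge n_0$ and $t\le n^{1/300}$, then $\ln(2^n/|Y|)\ge c\,t^2\ln^2n/\ln t$.*

**Lemma 4.** *Let $\gamma\ge1$ and $10^4\gamma^2\le d\le n/100$. Suppose that $\mathbb R^d$ contains unit vectors $h_1,\dots,h_n$ with $|h_i\cdot h_j|\le1/(2\gamma)$ for $i\ne j$. Then there is a symmetric matrix $A$ with zero diagonal and $|A_{ij}|\le1$ such that at least $2^n(n/d)^{-Cd}$ targets satisfy*

$$|\mathbf 1^\top y|\le1,\qquad\|Ay-\gamma y\|_\infty\le\gamma/10.\tag{5}$$

Both lemmas are proved in the Appendix.

*Proof of Theorem 2.* For the left inequality, Theorem 1 makes all the anti-learned targets $t'$-stable for one matrix, where $t'\in\{t-1,t\}$ and $t'\ge3$. If $t'\le n^{1/300}$ we apply Lemma 3(ii). Otherwise $\ell\le300$, and we apply Lemma 3(i).

For the right inequality put $\gamma=100(t+1)$. There are two standard sources of vectors $h_i$.

- Normalized random sign vectors work in dimension $O(\gamma^2\ln n)$, by Hoeffding's inequality.
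- Let $k=\lceil\ell\rceil$, and take a prime $q\in[2\gamma k,4\gamma k]$. There are $q^k\ge n$ polynomials of degree less than $k$ over $\mathbb F_q$. The normalized indicator vectors of their graphs lie in $\mathbb R^{q^2}$ and have inner products at most $(k-1)/q$ (see [7]).

Take the smaller of the two dimensions, and increase it to $10^4\gamma^2$ if necessary. This gives $t^2\le d\le Ct^2\ell\min\{\ln t,\ell\}$. Also $d\le n/100$: use the first source for $t\le n^{1/4}$ and the second for $n^{1/4}<t\le c\sqrt n$. By Lemma 4, it remains to find a kernel with which all targets satisfying (5) are $t$-anti-learned.

For the Parzen rule take $K=I-A/(2n)$, which is positive definite since $\|A\|\le n$. Then $2n\,y_jf(x_j)\le-0.9\gamma+t<0$.

For ridge regression and the SVM take $Q=I+A/(2n)$. The entries of $Q\mathbf 1$ lie in $[\frac12,\frac32]$, so in both cases of (1) we have $|P_{ij}-\delta_{ij}|\le5/n$. By (5),

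$$|\mathbf 1^\top Qy|\le1+\frac{\gamma}{2n}+\frac\gamma{20}\le\frac\gamma{15},$$

and hence $\|Py-Qy\|_\infty\le\gamma/(5n)$. Also $y_j(Qy)_j-1$ lies between $0.45\gamma/n$ and $0.55\gamma/n$. Therefore

$$1+\frac{\gamma}{4n}\le y_j(Py)_j\le2\qquad\text{for all }j.$$

Let $|U|\le t+1=\gamma/100$, let $v$ be the ridge solution, and put $\rho=y-v$. This vector is supported on $U$, and $(P\rho)_j=(Py)_j$ for $j\in U$. Thus

$$|\rho_j-(Py)_j|\le\frac{\gamma}{20n}\|\rho\|_\infty\qquad(j\in U).$$

It follows that $\|\rho\|_\infty\le3$, and then that $y_j\rho_j\ge1+\frac\gamma{4n}-\frac{3\gamma}{20n}>1$. This says that $y_jv_j<0$. So ridge regression $(t+1)$-anti-learns $y$, and by Lemma 1 the SVM $t$-anti-learns it. □

### 3.1 Two Held-Out Points

Theorem 1 has a simple converse for machines without bias.

**Proposition 1.** *Let $A$ be symmetric with zero diagonal, and let $\epsilon>0$ be small enough. Consider the Parzen rule, or ridge regression or the SVM without bias. With the kernel $I+\epsilon A$ these machines $t$-learn every $t$-stable target of $A$. With the kernel $I-\epsilon A$ they $t$-anti-learn every such target.*

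*Proof.* The Parzen case is immediate. Put $\epsilon'=\epsilon/(1+\lambda)$. The ridge coefficients are $(K_{TT}+\lambda I)^{-1}y_T=(y_T+O(\epsilon'))/(1+\lambda)$. They have the signs of the labels, so the SVM has the same solution. The outputs on $U$ are $\pm\epsilon'\big(A_{UT}y_T+O(\epsilon')\big)$. □

For the Parzen rule and for ridge regression without bias, the next result shows that the condition $t\ge3$ in Theorem 2 cannot be weakened.

**Proposition 2.** *For even $n\ge6$, each machine in Proposition 1 has a kernel with which it $2$-anti-learns at least $c\,n^{-18}2^n$ targets.*

*Proof.* Take independent uniform unit vectors $h_i\in\mathbb R^3$, and put $A_{ij}=-h_i\cdot h_j$ for $i\ne j$. For a target $y$ let $S=\sum_iy_ih_i$. If $U=\{j,l\}$, the sum in Definition 2 equals $1+y_jy_l\,h_j\cdot h_l-y_j\,h_j\cdot S$, and for $U=\{j\}$ the middle term is absent. So $y$ is $2$-stable if $\|S\|\le\delta$ and $|h_i\cdot h_j|<1-\delta$ for all $i\ne j$.

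The vector $S$ is the difference of two independent, identically distributed vectors of norm at most $n$. Divide the ball of radius $n$ into $O((n/\delta)^3)$ cells of diameter $\delta$. By the Cauchy–Schwarz inequality, $\mathbb P(\|S\|\le\delta)\ge c\delta^3/n^3$.

For a given pair, $|h_i\cdot h_j|\ge1-\delta$ has probability $\delta$. The sum of four other terms of $S$ has a bounded density, because its characteristic function $(\sin r/r)^4$ is integrable on $\mathbb R^3$. So each target is $2$-stable with probability at least $c\delta^3/n^3-Cn^2\delta^4$. Take $\delta$ to be a small multiple of $n^{-5}$, average over the targets, and apply Proposition 1. □

### 3.2 From Anti-Learning to Learning

Theorem 2 of [12] repairs class symmetric kernels. Our Theorem 1 and Proposition 1 together give a repair that needs no symmetry of the data.

**Corollary 1.** *Let $K$ be any kernel. Let $Y$ be the set of targets that are $t$-anti-learned by the Parzen rule or by ridge regression, or $(t+1)$-anti-learned by the SVM. Take $A$ from Theorem 1 for the machine in question, and a small $\epsilon>0$. With the kernel $I+\epsilon A$, the Parzen rule, and ridge regression and the SVM without bias, $t$-learn every target in $Y$.*

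The new kernel is computed without labels. Unlike the entrywise transformation of [12], it uses the kernel values of all $n$ points.

When $t$ is a fixed proportion of $n$, a routine sampling argument, as in [14], shows that very few labels are needed. Fix $j$, and let $T_p$ contain each index other than $j$ independently with probability $1-p$. If $y$ is uniform on a set $Y$, then

$$\ln|Y|=\sum_{j=1}^n\int_0^1\operatorname{Ent}\big(y_j\mid T_p,\,y_{T_p}\big)\,dp,\tag{6}$$

where $\operatorname{Ent}$ is entropy in nats. This is the chain rule, applied in the order given by independent uniform time stamps (compare [2]).

**Corollary 2.** *Let $2\le t\le n-1$, let $Y$ be the set of $t$-stable targets of some matrix, and take $B$ from Lemma 2. For $y\in Y$, the sign of $\sum_{i\in T_p}B_{ji}y_i$ differs from $y_j$ with probability at most $\exp\big(-(1-p)(t-1)^2/(12n)\big)$. Consequently $\log_2|Y|\le48n^2/(t-1)^2$.*

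*Proof.* Put $q=1-p$ and $\Lambda=y_j(By)_j$, so that $(t-1)/2<\Lambda\le n$. After multiplication by $y_j$, the sum has mean $q\Lambda$ and variance at most $qn$. Bernstein's inequality bounds the error probability by $\exp(-q\Lambda^2/(3n))$. A bit that can be predicted with error probability $e$ has conditional entropy at most $2\sqrt e$ bits. Insert this in (6) and integrate. □

### 3.3 From Learning to Anti-Learning

Equation (3) forced stability only because the outputs had the wrong sign. Learned targets are under no such restriction.

**Theorem 3.** *Let $1\le t\le n/20$, and fix $\lambda\ge0$ and the treatment of the bias. There is a kernel with which ridge regression and the SVM $t$-learn at least $2^n\exp(-Ct\ln^2(n/t))$ targets. There is also a kernel with which ridge regression $t$-learns at least $2^nn^{-Ct}$ targets.*

*Proof.* Divide the points into a main block of size $N=n-6t-2$ and two anchor blocks of size $3t+1$.

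We use the following consequence of expansion [4]. For some $D=O(\ln(N/t))$ there is a $0/1$ matrix $H$ with $N$ columns, at most $r=O(tD)$ rows and at most $D$ ones per column, such that

$$\|z_U\|_1\le\tfrac12\|z_{[N]\setminus U}\|_1\qquad\text{whenever } Hz=0 \text{ and } |U|\le t.\tag{7}$$

On $\{\pm1\}^N$, a row with $m$ ones takes at most $m+1$ values. So $Hy$ takes at most $(1+ND/r)^r\le\exp(Ct\ln^2(n/t))$ values. Take a largest fibre of this map, and extend its members by $+1$ on the first anchor block and $-1$ on the second. Call the resulting set $Y$. It has the required size.

Fix $y^0\in Y$. Let $\mathcal V\subset\mathbb R^n$ be the span of $y^0$, $\mathbf 1$ and $\ker H$, where $\ker H$ is extended by zeros. Then $Y\subset\mathcal V$. Put $\omega_i=1$ on the main block and $\omega_i=2n$ on the anchors. We claim that

$$\sum_{i\in U}\omega_i|\delta_i|\le\tfrac12\sum_{i\in T}\omega_i|\delta_i|\qquad(\delta\in\mathcal V,\ |U|\le t).\tag{8}$$

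Write $\delta=z+\alpha y^0+\beta\mathbf 1$ with $z\in\ker H$. By (7), on the main block the left side of (8) exceeds the right side by at most $n(|\alpha|+|\beta|)$. Each anchor block has at least $2t+1$ points in $T$ and at most $t$ in $U$. So on the anchors the right side exceeds the left side by at least $n(|\beta+\alpha|+|\beta-\alpha|)\ge n(|\alpha|+|\beta|)$. This proves (8).

Let $J(v)=\sum_i\omega_i(v_i-b_v)^2$. Here $b_v=0$ if there is no bias, and otherwise $b_v$ is the $\omega$-weighted mean of $v$. For $y\in Y$ we have $|b_y|\le\frac13$. Suppose that $y+\delta\in\mathcal V$ satisfies the constraints of (2), so that $y_i\delta_i\ge0$ on $T$. Then

$$J(y+\delta)-J(y)-J(\delta)=2\sum_i\omega_i(y_i-b_y)\delta_i\ \ge\ \tfrac43\sum_{i\in T}\omega_i|\delta_i|-\tfrac83\sum_{i\in U}\omega_i|\delta_i|\ \ge\ 0 .$$

If $J(\delta)=0$ then $\delta$ is constant, and hence zero, because $T$ has both labels. So $y$ is the unique feasible minimizer of $J$ in $\mathcal V$.

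Now take $Q=\operatorname{diag}(\omega)+M\Pi$, where $\Pi$ is the orthogonal projection onto $\mathcal V^\perp$. Since $\Pi\mathbf 1=0$, we have $v^\top Pv=J(v)+M\|\Pi v\|^2$. The solution of (2) has objective value at most $J(y)$. As $T$ has both labels, it stays bounded when $M\to\infty$. Every limit point is feasible, lies in $\mathcal V$ and has $J\le J(y)$, so it equals $y$. There are finitely many pairs $(y,U)$, and a large $M$ serves all of them.

For the last claim take a prime $q\in(N,2N]$, and let $H_{ai}=i^a\bmod q$ for $0\le a<t$. Then $Hy$ takes at most $n^{Ct}$ values. Any $t$ columns of $H$ are independent modulo $q$, hence over $\mathbb R$. Define $Y$ and $\mathcal V$ as before. A vector $\delta\in\mathcal V$ that vanishes on $T$ has $\alpha=\beta=0$, and so $\delta=0$. Thus $y$ is the only point of $\mathcal V$ that satisfies the ridge constraints, and the same limit argument applies. □

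Suppose that $t=\lfloor\delta n\rfloor$ for a small fixed $\delta>0$, and that $n$ is large. Ridge regression and the SVM can then $t$-learn $2^{n/2}$ targets with one kernel. By Theorem 1 and Corollary 2, no kernel lets them $t$-anti-learn more than $2^{O(1/\delta^2)}$ targets, a number independent of $n$. So Corollary 1 has no counterpart in the opposite direction.

## 4 Discussion

**Relation to No-Free-Lunch.** Averaged over all targets, every machine is right and wrong equally often on held-out points [16]. Theorems 2 and 3 show that the two extremes need not be equally populated. For three held-out points, ridge regression can be perfectly right on a polynomial fraction of the targets. It can be perfectly wrong on a fraction $n^{-\Theta(\log n)}$, and on no more.

**Deceptive simplicity is the rule.** It is observed in [12] that two labels determine the target on a class symmetric polyhedron. Theorem 1 and Corollary 2 give an approximate version for all data. Suppose one of our machines $t$-anti-learns a target, with $t=\lfloor\delta n\rfloor\ge3$. Then a rule built from the unlabeled kernel matrix predicts this target with error probability $\eta$ from an expected $O(\delta^{-2}\ln(1/\eta))$ random labels.

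**Relation to other research.** Daga and Ramu [6] show that leave-one-out ridge regression on the Boolean cube is either right everywhere or wrong everywhere on a function whose spectrum lies in one level, apart from ties. Bleakley and Ramdas [5] give distributions on which the nearest neighbour rule, with one example per class, is worse than chance. These works identify failing targets rather than bounding their number. The use of the inverse kernel matrix to compute held-out predictions goes back at least to Dubrule [8].

For symmetric $A$, the $1$-stable targets are the strict local maxima of $y^\top Ay$. Spink [15] proved Holzman's conjecture that a quadratic function has at most $\binom n{\lfloor n/2\rfloor}$ of them. By Theorem 1, this bounds the number of targets $1$-anti-learned by ridge regression or the Parzen rule. Lemma 3 and Proposition 2 continue this question to $t>1$. Stable targets can also be viewed as memories of a Hopfield network that are restored from erasures in one update. Networks with many robust memories are constructed in [10] and [11].

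The proof of Lemma 3(ii) uses the Fourier method for small ball probabilities, as in [9], and ends with the rank argument of Alon [1]. The new step between the two extracts a perturbed identity matrix of low rank from any large family of stable targets.

**The remaining gap.** The factor $\min\{\ln t,\ell\}$ in (4) comes from the problem of packing nearly orthogonal vectors. It is the ratio between the dimensions used in the proof of Theorem 2 and Alon's lower bound. A better packing would improve the right side of (4) through Lemma 4. A better rank bound would improve the left side for small $t$, through the last step of Appendix B.

**Limits of the results.** Definition 1 refers to the sign of the machine's own output. In [12] perfect anti-learning is defined by a zero area under the ROC curve, which allows the threshold to move with the test set. Our constructions meet this weaker requirement too. Our impossibility results are proved only for Definition 1, and they use all test sets of size at most $t$.

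**Future Research.**

1. Decide whether the left side of (4) holds under the ROC criterion.
2. Treat the soft margin SVM with hinge loss, the perceptron and boosting.
3. Settle the case $t=3$ for the SVM.

## Conclusions

Perfect anti-learning is not confined to one labeling of a symmetric data set. For each fixed test size of at least four, a single kernel can make ridge regression or the hard margin SVM fail completely on a fraction $n^{-O(\log n)}$ of all targets, and the order of this exponent cannot be improved. For large test sets these machines can learn far more targets than they can anti-learn, because each anti-learned target is already determined by a simple vote in the inverse kernel.

## Appendix A: Proof of Lemma 3(i), Section 3

Put $\gamma=(t-1)/2\ge1$. We may assume $\gamma^2<n/2$, as otherwise the claim is trivial. Take $B$ from Lemma 2, and fix $j$ and $p\in[\gamma^2/n,\frac12]$. Put $\sigma=4\sqrt{pn}$ and $\psi(x)=\tanh(x/\sigma)$.

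For fixed $y\in Y$ we have

$$y_j\sum_{i\in T_p}B_{ji}y_i=(1-p)\,y_j(By)_j+Z\ \ge\ \frac\gamma2+Z .$$

Here $Z$ is a sum of independent centred terms, each bounded by $1$, with total variance at most $pn$.

Replace these terms one at a time by their negatives, which have the same first two moments. Since $|\psi'''|\le2/\sigma^3$, Taylor's formula gives $|\mathbb E\psi(Z)-\mathbb E\psi(-Z)|\le2pn/(3\sigma^3)$. As $\psi$ is odd, $|\mathbb E\psi(Z)|\le1/(48\sigma)$.

By Chebyshev's inequality, $|Z|\le\sigma/2$ with probability at least $\frac34$. On this event $\psi(\gamma/2+Z)-\psi(Z)\ge\gamma/(5\sigma)$, because $\gamma\le\sigma$ and $\tanh'(1)>\frac25$. Since $\psi$ is odd and increasing,

$$\mathbb E\Big[y_j\,\psi\Big(\sum_{i\in T_p}B_{ji}y_i\Big)\Big]\ge\frac{3\gamma}{20\sigma}-\frac1{48\sigma}\ge\frac{\gamma}{8\sigma}.$$

Now let $y$ be uniform on $Y$, and put $m=\mathbb E[y_j\mid T_p,y_{T_p}]$. As $|\psi|\le1$, we get $\mathbb E|m|\ge\gamma/(8\sigma)$. By Pinsker's inequality,

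$$\ln2-\operatorname{Ent}(y_j\mid T_p,y_{T_p})\ge\tfrac12\mathbb E\,m^2\ge\frac{\gamma^2}{2^{11}pn}.$$

For other values of $p$ the left side is non-negative. So (6) gives $\ln(2^n/|Y|)\ge2^{-11}\gamma^2\ln(n/(2\gamma^2))$, which is the claim. □

## Appendix B: Proof of Lemma 3(ii), Section 3

Put $s=t-1$ and $L=n^{1/100}$. All estimates below are for $n$ larger than an absolute constant. We may assume that $|Y|\ge2^ne^{-L}$, since $L\ge t^2\ln^2n$. Rescale each row of $A$ so that its largest absolute value is $1$. In this section $\mathbb E$ and $\mathbb P$ refer to a uniform $y\in Y$, unless stated otherwise.

For a polynomial $g$ of degree at most two, the hypercontractive inequality [13, Chapter 9] states that $\|g\|_L\le(L-1)\|g\|_2$. These norms are taken over the whole cube. Since $Y$ has density at least $e^{-L}$,

$$(\mathbb E|g|^L)^{1/L}\le3L\|g\|_2.\tag{9}$$

The same bound holds for the first and second moments. In particular, for every matrix $M$,

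$$\big(\mathbb E|y^\top My-\operatorname{tr}M|^2\big)^{1/2}\le5L\|M\|_F.\tag{10}$$

*Step 1: the vector $Ay$ is short.* Stability gives $\|Ay\|_1=y^\top Ay$. So $(\mathbb E\|Ay\|_1^2)^{1/2}\le5Ln$ by (10). Applying (9) to each coordinate gives $(\mathbb E\|Ay\|_\infty^2)^{1/2}\le3Ln^{1/L}\sqrt n\le5L\sqrt n$. Hence

$$\mathbb E\|Ay\|^2\le\mathbb E\big[\|Ay\|_1\|Ay\|_\infty\big]\le25L^2n^{3/2}.\tag{11}$$

*Step 2: each large singular value costs a power of $n$.* Split the singular value decomposition as $A=F+G$, where $F=W\Sigma V^\top$ contains the singular values that are at least $n^{7/8}$. Let $d$ be their number. Then $d\le\|A\|_F^2n^{-7/4}\le n^{1/4}$.

For every vector $x$ we have $\|Ax\|^2=\|Fx\|^2+\|Gx\|^2$, and so $\|V^\top x\|\le n^{-7/8}\|Ax\|$. Thus each row of $V$ has norm at most $n^{-3/8}$. Moreover, by (11), at least half of $Y$ satisfies

$$\|V^\top y\|\le10Ln^{-1/8}\le\eta:=n^{-1/10}.$$

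Let $x$ be uniform on the whole cube, and let $\zeta$ be standard Gaussian in $\mathbb R^d$. Then

$$\mathbb P_x(\|V^\top x\|\le\eta)\le e^{1/2}\,\mathbb E_x\,e^{-\|V^\top x\|^2/(2\eta^2)}=e^{1/2}\,\mathbb E_\zeta\prod_{i=1}^n\cos\frac{(V\zeta)_i}{\eta}.$$

If $\|\zeta\|\le n^{1/4}$, all arguments of the cosines lie in $[-1,1]$. The product is then at most $e^{-\|\zeta\|^2/(2\eta^2)}$, whose expectation is at most $\eta^d$. The event $\|\zeta\|>n^{1/4}$ has probability at most $2^{d/2}e^{-\sqrt n/4}\le e^{-\sqrt n/5}$. So $|Y|2^{-n}\le4\eta^d+4e^{-\sqrt n/5}$. The last term is at most half of the left side, and therefore

$$|Y|\,2^{-n}\le8\,n^{-d/10}.\tag{12}$$

In particular $d\le L$. It remains to prove that $d\ge c\,t^2\ln n/\ln t$.

*Step 3: the remainder $G$ is small.* We have $\|G^\top G\|_F\le n^{7/8}\|G\|_F$. So (10) and (11) give

$$\|G\|_F^2\le\mathbb E\|Gy\|^2+5Ln^{7/8}\|G\|_F\le25L^2n^{3/2}+5Ln^{7/8}\|G\|_F .$$

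Hence $\|G\|_F\le10Ln^{7/8}$.

*Step 4: the diagonal of $F$ records the margins.* Put $\mu_j=\mathbb E\,y_j(Ay)_j$. Let $D$ be the diagonal matrix of the signs of $\mu_j-G_{jj}$. Since $G_{jj}=-F_{jj}$,

$$\sum_j|\mu_j+F_{jj}|=\mathbb E\,y^\top DFy+\mathbb E\big[y^\top DGy-\operatorname{tr}DG\big].$$

The second term is at most $50L^2n^{7/8}$, by (10) and Step 3. For the first term, $|y^\top DFy|\le\|W^\top Dy\|\,\|Ay\|$, and $\mathbb E\|W^\top Dy\|^2\le9L^2d\le9L^3$ by (9). With (11) we obtain

$$\sum_j|\mu_j+F_{jj}|\le15L^{5/2}n^{3/4}+50L^2n^{7/8}\le51L^2n^{7/8}.\tag{13}$$

*Step 5: the margins dominate most entries.* Let $h=\lceil L^4\rceil$. Let $I_j$ index $h$ largest off-diagonal entries of row $j$ in absolute value, and let $w_j$ be the smallest of these absolute values. Let $\sigma_{ji}$ be the sign of $A_{ji}$, with $\sigma_{ji}=1$ if $A_{ji}=0$. By (9),

$$\mathbb E\Big|\sum_{i\in I_j}\sigma_{ji}y_iy_j\Big|\le3L\sqrt h\le3h/L .$$

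So with probability at least $0.9$, at least $h/4\ge s$ of the terms of this sum equal $+1$. Holding out $j$ and $s$ such indices shows that $y_j(Ay)_j>sw_j$. As $y_j(Ay)_j$ is always positive,

$$\mu_j\ge0.9\,s\,w_j\qquad\text{for every }j.\tag{14}$$

Next choose $i(j)$ with $|A_{j,i(j)}|=1$. Let $J_0$ be the set of $j$ with $\mathbb E\,A_{j,i(j)}y_jy_{i(j)}<-\frac12$. Apply (10) to the matrix that keeps only the entries $A_{j,i(j)}$, $j\in J_0$. This gives $|J_0|/2\le5L\sqrt{|J_0|}$, so $|J_0|\le100L^2$. For $j\notin J_0$, the term $A_{j,i(j)}y_jy_{i(j)}$ equals $+1$ with probability at least $\frac14$. When it does, holding out $j$ and $i(j)$ gives $y_j(Ay)_j>1$. Hence

$$\mu_j\ge\tfrac14\qquad(j\notin J_0).\tag{15}$$

*Step 6: a perturbed identity matrix.* Keep the indices $j\notin J_0$ with $|\mu_j+F_{jj}|\le1/L$. By (13) there are at least $n/2$ of them. Join two of them by an edge if, in one of the two orders, $i\in I_j$ or $|G_{ji}|>1/L$. By Step 3 there are at most $nh+L^2\|G\|_F^2\le101L^4n^{7/4}$ edges. Turán's theorem gives an independent set $J$ with

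$$|J|\ge\frac{n/2}{1+404L^4n^{3/4}}\ge n^{1/5}.$$

For distinct $i,j\in J$ we have $|F_{ji}|\le w_j+1/L$ and $|F_{jj}|\ge\mu_j-1/L$. Using (14), (15) and $s\le L^{1/3}$, we find

$$\frac{|F_{ji}|}{|F_{jj}|}\le\frac{1/(0.9s)+4/L}{1-4/L}\le\epsilon:=\frac4{3s}\le\frac23 .$$

The last inequality is where $t\ge3$ is needed. Divide each row of $F_{JJ}$ by its diagonal entry. The result has rank at most $d$, unit diagonal, and all other entries at most $\epsilon$ in absolute value.

*Step 7: the rank bound.* We follow [1]. Put $k=\lfloor\ln n/(10\ln t)\rfloor\ge30$ and $N=\lfloor\epsilon^{-2k}\rfloor$, so that $N\le t^{2k}\le|J|$. Take an $N\times N$ principal submatrix of the matrix from Step 6. Raise each entry to the power $k$, and call the result $X$. Then $\operatorname{tr}X=N$ and $\|X\|_F^2\le2N$. So

$$\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2\ge N/2\ge\epsilon^{-2k}/4 .$$

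On the other hand, the rank of $X$ is at most the number of monomials of degree $k$ in $d$ variables. Thus

$$\tfrac14\epsilon^{-2k}\le\binom{d+k}k\le\min\Big\{2^{d+k},\ \big(e(1+d/k)\big)^k\Big\}.$$

The first bound gives $d\ge k\log_2\frac98-2\ge k/10$. The second gives $d\ge k(s^2/20-1)$. Together they yield $d\ge cks^2$, and (12) completes the proof. □

## Appendix C: Proof of Lemma 4, Section 3

Let $H$ be the $d\times n$ matrix with columns $h_i$. We first find many targets for which $Hy$ is almost the same vector. We then shift the $h_i$ slightly so that this vector becomes zero.

Put $m=\lfloor n/2\rfloor$. Let $u\in\mathbb R^n$ have $m$ entries $+1$, $m$ entries $-1$, and one entry $0$ if $n$ is odd. By changing the signs of the $h_i$ we may assume that $\|Hu\|\le\sqrt n$.

Choose an integer $a\equiv m\pmod2$ with $2\sqrt{nd}\le a\le2\sqrt{nd}+2$, and note that $a\le m/2$. Let $Y_0$ consist of the targets whose sum is $a$ on $\{u_i=1\}$ and $-a$ on $\{u_i=-1\}$. They satisfy $|\mathbf 1^\top y|\le1$ and $u\cdot y=2a$. Since $\binom m{(m+a)/2}\ge2^{m-a^2/m}/(m+1)$, we have $|Y_0|\ge2^{n-Cd}/n^2$.

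A uniform $y\in Y_0$ has mean $(a/m)u$ and covariance matrix at most $2I$. So $\mathbb E\|Hy\|^2\le3n$, and at least half of $Y_0$ satisfies $\|Hy\|\le3\sqrt n$.

We use the following theorem of Carl–Pajor and Gluskin (see [3]). For $N\ge d$ unit vectors $e_1,\dots,e_N\in\mathbb R^d$, the set $\{w:|e_i\cdot w|\le1\text{ for all }i\}$ has volume at least $\big(c/\sqrt{1+\ln(N/d)}\big)^d$. Apply it to the $h_j$ together with the $d$ coordinate vectors, and call the resulting body $\mathcal P$. This body lies in the ball of radius $\sqrt d$.

Take a maximal family of disjoint translates of $\mathcal P/400$ with centres in the ball of radius $3\sqrt n$. The translates of $\mathcal P/200$ with the same centres cover that ball. Comparing volumes shows that their number is at most

$$\Big(C\sqrt{(n/d)\ln(n/d)}\Big)^d\le(n/d)^{Cd}.$$

So there is a set $Y\subset Y_0$ with $|Y|\ge2^n(n/d)^{-Cd}$ such that $\|Hy\|\le3\sqrt n$ and $Hy-Hy'\in\mathcal P/100$ for all $y,y'\in Y$.

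Fix $y^0\in Y$, and put $z=Hy^0/(2a)$ and $g_i=h_i-u_iz$. Then $\|z\|\le1/\sqrt d$, and so

$$|g_i\cdot g_j-h_i\cdot h_j|\le\frac3{\sqrt d}\le\frac{3}{100\gamma}\qquad\text{for all }i,j .$$

For $y\in Y$, the vector $w=\sum_iy_ig_i$ equals $Hy-Hy^0$ and lies in $\mathcal P/100$. Hence $|g_j\cdot w|\le\frac1{100}+\|z\|\|w\|\le\frac1{50}$.

Define $A_{ij}=-\gamma\,g_i\cdot g_j$ for $i\ne j$, and $A_{ii}=0$. Then $|A_{ij}|\le1$, and

$$|(Ay)_j-\gamma y_j|=\gamma\,\big|(\|g_j\|^2-1)y_j-g_j\cdot w\big|\le\frac3{100}+\frac\gamma{50}\le\frac\gamma{10}.\qquad\square$$
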